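# Minimizing Submodular Functions on $\{0,\dots,K\}^n$ with $K\cdot\mathrm{poly}(n,\log K)$ Evaluations, Independently of the Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The steepest descent algorithms of Murota and Kolmogorov minimize an L$^\natural$-convex function on $\{0,\dots,K\}^n$ with $K\cdot\mathrm{poly}(n)$ function evaluations, whatever the function values are. We show that, up to logarithmic factors, a bound of this form needs no convexity. Every real-valued submodular function on $\{0,\dots,K\}^n$ can be minimized exactly and deterministically with $O(n^{12}K\log^7(nK))$ evaluations and $\mathrm{poly}(n,K)$ further arithmetic operations. The dependence of the number of evaluations on $K$ is optimal up to the logarithmic factor.

## 1 Introduction

A function $g$ on integer vectors is called submodular if
$$g(p)+g(q)\ge g(p\wedge q)+g(p\vee q),$$
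where $\wedge$ and $\vee$ denote the componentwise minimum and maximum. The study of its minimization goes back to Topkis [18]. The L$^\natural$-convex functions form a subclass that can be minimized by the descent algorithms of Murota [15] and Kolmogorov [13]. On $\{0,\dots,K\}^n$ these need at most $2K$ iterations, and Shioura [16] determined the exact number for Murota's algorithm. An iteration minimizes submodular set functions on $n$ elements, so $K\cdot\mathrm{poly}(n)$ evaluations suffice for arbitrary real values. Scaling improves this further [14]. All these results rest on convexity.

This paper obtains a bound that is nearly linear in $K$, polynomial in $n$, and independent of the values, from submodularity alone. By a *lattice* we mean a nonempty set of integer vectors closed under $\wedge$ and $\vee$.

**Theorem 1.** *Let $K_1,\dots,K_n\ge1$ and $N=\sum_iK_i\ge2$. Let $g$ be a real-valued submodular function, given by an evaluation oracle, on a lattice in $\prod_i\{0,\dots,K_i\}$ that is given by its two-dimensional projections. A minimizer of $g$ can be found deterministically with*
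$$O(n^{11}N\log^7N)$$
*evaluations and $\mathrm{poly}(N)$ further arithmetic operations and comparisons.*

By Dilworth's theorem, this covers every ring family whose underlying poset has $N$ elements and width $n$. On $\{0,\dots,K\}^n$ we have $N=nK$, and $nK$ evaluations are necessary (Proposition 14).

Two approaches to this problem were known.

- Divide and conquer, based on the monotonicity of minimizers, takes $O(nK\log^{n-2}K)$ evaluations (Aggarwal–Park [1]). This is exponential in $n$.
- One can regard $g$ as a set function on a ring family with $N$ elements [5, 8]. Jiang [12] minimizes submodular set functions with $O(N^2\log N)$ evaluations in exponential time. For strongly polynomial algorithms see [7, 11, 12]. All value-independent bounds of this kind known to us are at least quadratic in $N$.

For additive error $\varepsilon$ and values in $[-1,1]$, Axelrod–Liu–Sidford [3] use $\tilde O(nK^4/\varepsilon^2)$ evaluations.

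We have not optimized the exponent of $n$, and Theorem 1 improves on $N^2$ only when $K$ exceeds roughly $n^{10}$. Only the number of evaluations is nearly linear in $K$; the rest of the computation is polynomial.

### 1.1 Submodular Functions on LatticesPut $V=\{1,\dots,n\}$. We identify a vector $p$ with the set $\{(i,a)\mid i\in V,\ 1\le a\le p_i\}$, so that a lattice $L$ becomes a ring family on $N$ elements.

Consider the elements that lie in some but not all points of $L$. Two of them are in the same *class* if they lie in the same points. Write $e\prec e'$ for distinct classes if every point containing $e'$ contains $e$. The points of $L$ correspond to the ideals of this poset. Classes that meet a common coordinate are comparable, so the poset is a union of $n$ chains.

A maximal chain of $L$ adds one class at a time. Its number of points, $\mathrm{len}(L)\le N+1$, depends only on $L$. The *spread* of a chain is the largest minus the smallest value of $g$ on it.

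**Proposition 2** (greedy bound; see [8]). *Let $c_0<\dots<c_h$ be a maximal chain of $L$, and put $e_t=c_t\setminus c_{t-1}$. The function*
$$\ell(p)=g(c_0)+\sum_{t:\,e_t\subseteq p}\bigl(g(c_t)-g(c_{t-1})\bigr)$$
*satisfies $\ell\le g$ on $L$, with equality on the chain.*

The function $\ell$ is *separable*, i.e., a sum of functions of single coordinates. If the chain has spread $\Delta$, then
$$|\ell(p)-g(c_0)|\le N\Delta\qquad(p\in L).\tag{1}$$

The first assertion of the next proposition is due to Topkis [17]. For set functions, inequalities like the second are used in [4, 6].

**Proposition 3.** *Suppose that for each $(i,j)\in V^2$ there is $y^{ij}\in L$ with $y^{ij}_i\ge p_i$ and $y^{ij}_j\le p_j$. Then $p\in L$, and $f(p)\le\sum_{i,j}f(y^{ij})$ for every nonnegative submodular function $f$ on $L$.*

*Proof.* We have $p=\bigvee_i\bigwedge_jy^{ij}$, and $f$ is subadditive with respect to both $\wedge$ and $\vee$. □

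In particular, $L$ is described by
$$p_j\ge\beta_{ij}(p_i)\quad(i,j\in V),\qquad\text{where }\ \beta_{ij}(a)=\min\{y_j\mid y\in L,\ y_i\ge a\}.\tag{2}$$
Here the minimum of the empty set is taken to be $N+1$. Conversely, a constraint $p_j\ge\beta(p_i)$ or $p_j\le\beta(p_i)$ with nondecreasing $\beta$ is preserved by $\wedge$ and $\vee$.

Every lattice below is given by implications between elements and by forced or forbidden elements. Its classes, projections and extremal points can thus be computed by graph search, without evaluating $g$.

### 1.2 The Algorithm

The following example shows the two difficulties. Let
$$g(p_1,p_2)=M^{|p_1-p_2|}+\varphi(p_1),$$
where $M\ge3$ and $\varphi$ is an arbitrary function with values in $[0,1]$. Steepest descent stops at $(a,a)$ whenever $a$ is a local minimizer of $\varphi$. A method that scans all labels once for each order of magnitude of the values makes $K$ scans when $M$ is large, and hence $K^2$ evaluations.

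Our algorithm uses two subroutines. The first works within a limited range of magnitudes, and the second makes it possible to skip most magnitudes. Put
$$\kappa=8n^2,\qquad\lambda=\lfloor\log_2(N+1)\rfloor+1,\qquad Q=\kappa(\kappa+2)(N+1)^2 .$$
For $\theta>0$, a *$\theta$-core* of $L$ is a lattice $L'$ with
$$\{p\in L\mid g(p)\le\min\nolimits_Lg+\theta\}\subseteq L'\subseteq\{p\in L\mid g(p)\le\min\nolimits_Lg+\kappa\theta\}.$$

**Proposition 4.** *Suppose that $g$ is known on a maximal chain of $L$ with spread $\Delta\ge\theta>0$. Let $C$ be a subset of this chain whose points are comparable with all points of $L$, and suppose $m=\mathrm{len}(L)-|C|\ge1$. Then a $\theta$-core of $L$ can be found with $O(m\,n^8\log^2N\cdot\log(N\Delta/\theta))$ evaluations and $\mathrm{poly}(N,\log(\Delta/\theta))$ further operations.*

If $m=0$, then $L=C$ and no evaluation is needed. The second subroutine does not involve $g$.

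**Proposition 5.** *There is a function $\Phi$ on lattices, monotone under inclusion, with $0\le\Phi=O(n^2N\log N)$, that has the following property. For every lattice $P$ one can compute in polynomial time a maximal chain $\hat T$ such that*
$$\Phi(P)-\Phi(P')\ge\frac{|\hat T\setminus P'|}{300\,n\lambda}\qquad\text{for every lattice }P'\subseteq P .$$

We call $\hat T$ the *central chain* of $P$.

The algorithm maintains a lattice $P$, initially the domain of $g$. For a chain $C=\{y_1<\dots<y_r\}\subseteq P$, let $P[C]$ be the lattice of points of $P$ comparable with all points of $C$. Define lattice homomorphisms $\sigma_0,\dots,\sigma_r:P\to P[C]$ by
$$\sigma_s(p)=(p\vee y_s)\wedge y_{s+1},$$
where the operations with $y_0$ and $y_{r+1}$ are omitted. In the following procedure, $P$ is a global variable.

**Procedure Flatten$(C,k)$**

- **S1:** Put $m=\mathrm{len}(P)-|C|$. If $m=0$, return $C$.
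- **S2:** Compute the central chain $\hat T$ of $P$, and put $T=\{\sigma_s(p)\mid p\in\hat T,\ 0\le s\le r\}$. Evaluate $g$ on $T\setminus C$. Let $C'$ be the union of $C$ and $\lceil m/2\rceil$ points of $T\setminus C$ with the smallest values.
- **S3:** Put $T'=\mathrm{Flatten}(C',k-1)$, and let $\Delta$ be its spread. If $\Delta=0$, return $T'$.
- **S4:** Put $\theta=\Delta/((\kappa+2)Q^{k-1})$ and $\theta'=\theta/(\kappa(N+1))$. Using $T'$, compute a $\theta$-core $L$ and a $\theta'$-core $L'$ of $P[C]$. If $C\not\subseteq L'$, return $T'$.
- **S5:** Set $P:=\{p\in P\mid\sigma_s(p)\in L\ (0\le s\le r)\}$ and go to S1.

The algorithm calls Flatten$(\emptyset,\lambda)$ and outputs any point of the returned chain.

## 2 Analysis of the Number of Evaluations

We first derive Theorem 1 from Propositions 4 and 5, and then prove these propositions.

### 2.1 Analysis of the Main Procedure

Let $g^*=\min g$. For a chain $C$ put $H(C)=\max_Cg-g^*$, with $H(\emptyset)=0$. An *iteration* is one pass through the procedure, starting at S1 and including the recursive call.

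**Lemma 6.** *Let $p^*\in P$ be a minimizer of $g$, and put $b=\min_{P[C]}g$. If $g\le b+\delta$ on $C$, where $\delta\ge0$, then $b\le g^*+(N+1)\delta$ and $g(\sigma_s(p^*))\le b+(N+1)\delta$ for all $s$.*

*Proof.* For $s=1,\dots,r$, the points $p^*\vee y_{s-1}$ and $y_s$ have meet $\sigma_{s-1}(p^*)$ and join $p^*\vee y_s$. Adding these submodular inequalities gives
$$\sum_{s=0}^rg(\sigma_s(p^*))\le g^*+\sum_{s=1}^rg(y_s).$$
Hence $(b-g^*)+\sum_{s=0}^r\bigl(g(\sigma_s(p^*))-b\bigr)\le r\delta$. All terms on the left are nonnegative, and $r\le N+1$. □

**Proposition 7.** *Suppose that $P$ contains $C$ and all minimizers of $g$, and that $\mathrm{len}(P)-|C|<2^k$. Then the following hold for* Flatten$(C,k)$.

(i) *It terminates, and keeps $C$ and all minimizers in $P$.*

(ii) *It returns a maximal chain $T'\supseteq C$ of the updated lattice $P$ with $H(T')\le Q^kH(C)$.*

(iii) *An iteration that reaches* S5 *removes from $P$ at least $m/2$ points of its central chain.*

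*Proof.* We use induction on $k$. If $m=0$, as is the case for $k=0$, the procedure returns $C$ and the claims hold.

Consider an iteration with $m\ge1$, and write $\hat T=\{c_0<\dots<c_h\}$. As $t$ increases, $\sigma_s(c_t)$ passes from the bottom to the top of the $s$-th interval of $P[C]$, one class at a time. Thus $T$ is a maximal chain containing $C$. Map $c_0$ to itself, and map $c_t$ to $\sigma_s(c_t)$ for the interval $s$ in which the class $c_t\setminus c_{t-1}$ is added. This is a bijection $\hat T\to T$.

We have $\mathrm{len}(P)-|C'|=\lfloor m/2\rfloor<2^{k-1}$, so the induction hypothesis applies in S3. Since $P$ contains a minimizer, Proposition 2 and (1) give
$$\Delta\le H(T')\le(N+1)\Delta .\tag{3}$$

[Proof of (ii)] If the procedure returns in S3, then $H(T')=0$ by (3). If it returns in S4, then a point of $C$ lies outside a $\theta'$-core, so $H(C)>\theta'$. Hence $H(T')\le(N+1)\Delta=Q^k\theta'<Q^kH(C)$.

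[Proof of (i) and (iii)] Suppose that S5 is reached, and let $b=\min_{P[C]}g$. Since $C\subseteq L'$, we have $g\le b+\theta/(N+1)$ on $C$. Therefore $C\subseteq L$. Each $\sigma_s$ maps $C$ into $C$, so $C$ stays in $P$. By Lemma 6, the images of all minimizers lie in $L$, so the minimizers stay in $P$ as well.

Lemma 6 also gives $b\le g^*+\theta$, whence
$$g(p)-g^*\le(\kappa+1)\theta\qquad(p\in L).\tag{4}$$
On the other hand, the induction hypothesis and (3) imply
$$H(C')\ge H(T')/Q^{k-1}\ge(\kappa+2)\theta .$$
By (4), the maximum of $g$ on $C'$ is attained outside $C$. By the choice of $C'$, at least $m/2$ points of $T\setminus C$ have at least this value, and none of them lies in $L$. Each of these points is fixed by some $\sigma_s$, so none lies in $P$ after S5.

The updated $P$ is a lattice containing $C$. If it contains $c_t$, then it contains every $\sigma_s(c_t)$. Claim (iii) now follows from the bijection above. In particular, $P$ shrinks strictly in such an iteration, so the procedure terminates. □

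*Proof of Theorem 1.* We have $\mathrm{len}(P)\le N+1<2^\lambda$. By Proposition 7, the chain returned by Flatten$(\emptyset,\lambda)$ has $H=0$, and so consists of minimizers.

Call $m$ the *size* of an iteration, and call the iteration *complete* if it reaches S5. For a fixed $k$, the iterations with parameter $k$ are disjoint in time, and $P$ only shrinks. By Propositions 5 and 7(iii), the complete ones among them have total size $O(n\lambda\cdot n^2N\log N)$. Summing over $k$ gives $O(n^3N\log^3N)$.

An incomplete iteration is the last one of its call. Unless it belongs to the initial call, its size is at most half that of the iteration which made the call. Each iteration makes at most one call. By a geometric sum, the total size of all iterations is at most twice that of the complete ones, plus $2(N+1)$.

In S4 we have $\log(\Delta/\theta')\le\lambda\log Q=O(\log^2N)$. By Proposition 4, an iteration of size $m$ uses $O(m\,n^8\log^4N)$ evaluations outside its recursive call. The total is $O(n^{11}N\log^7N)$. The number of iterations and the work in each of them are polynomial. □

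### 2.2 Analysis of the Subroutines

#### 2.2.1 Pair Distributions

Both subroutines use the pairwise marginal relaxation known from graphical models [19], together with the coupling by quantiles used by Bach [5].

The *cells* of a lattice $L$ are the members of $L_{ij}=\{(p_i,p_j)\mid p\in L\}$, for all $(i,j)\in V^2$ including $i=j$. A *pair distribution* on $L$ is a family $D$ of probability distributions $D_{ij}$ on $L_{ij}$ such that $D_{ij}$ has marginals $\mu_i$ and $\mu_j$, for a single family $(\mu_i)_{i\in V}$.

For $t$ uniform in $(0,1)$, define $q(t)$ by
$$q(t)_i=\max\{a\mid\mu_i[a,\infty)>t\}.$$
The distribution $\nu$ of $q(t)$ is the *sorted distribution* of $D$. It has marginals $\mu_i$ and is supported on a chain. For a positive multiple of a pair distribution, we scale $\nu$ by the same factor.

**Lemma 8.** (i) *For all $i,j,a,b$ we have*
$$\nu\{p\mid p_i\ge a,\ p_j\le b\}\le D_{ij}\bigl([a,\infty)\times(-\infty,b]\bigr).$$
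*Moreover, $\nu$ is supported in $L$.*

(ii) *Let $u(p)=\sum_iu_i(p_i)$ be rational and nonnegative on $L$. One can compute in polynomial time nonnegative functions $u_{ij}$ on $L_{ij}$ such that $\sum_{i,j}u_{ij}(p_i,p_j)=u(p)$ on $L$, and $\sum_{i,j}\mathbf E_{D_{ij}}u_{ij}=\mathbf E_\nu u$ for every pair distribution $D$.*

*Proof.* [Proof of (i)] The left side equals $\max\{0,\ \mu_i[a,\infty)-\mu_j(b,\infty)\}$. This is a lower bound on the mass of the quadrant under any coupling of $\mu_i$ and $\mu_j$. If $\nu(p)>0$, the inequality with $(a,b)=(p_i,p_j)$ provides the points $y^{ij}$ of Proposition 3.

[Proof of (ii)] We seek $u_{ij}(a,b)=v_{ij}(a)+v'_{ij}(b)$, nonnegative on $L_{ij}$, with $\sum_j(v_{ij}+v'_{ji})=u_i$ for all $i$. These conditions imply both identities. By Farkas' lemma, this linear system is feasible if $\sum_i\mathbf E_{\mu_i}u_i\ge0$ for every pair distribution. This sum equals $\mathbf E_\nu u$, which is nonnegative by (i). □

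For positive rational weights $w_{ij}$ on the cells, put $w(p)=\prod_{i,j}w_{ij}(p_i,p_j)$ and
$$Z(L,w)=\max_D\ \sum_{i,j}\sum_{c\in L_{ij}}D_{ij}(c)\ln\frac{w_{ij}(c)}{D_{ij}(c)},$$
where $D$ ranges over the pair distributions. A point mass shows that
$$Z(L,w)\ge\ln w(p)\qquad(p\in L).\tag{5}$$

The objective is strongly concave on an explicit rational polytope of polynomial size. Put $\zeta=10^{-4}N^{-4}$. By the ellipsoid method [9], we can compute in polynomial time a rational pair distribution within total $\ell_1$-distance $\zeta$ of the maximizer. We call it *balanced* for $(L,w)$.

**Lemma 9.** *Let $D$ be balanced for $(L,w)$, and let $L'\subseteq L$ be a lattice with positive weights $w'$. Suppose that functions $\rho_{ij}:L_{ij}\to[0,2]$ satisfy $w'_{ij}\le\rho_{ij}w_{ij}$ on $L'_{ij}$. Then*
$$Z(L',w')\le Z(L,w)+\sum_{i,j}\mathbf E_{D_{ij}}[\rho_{ij}-1]+\zeta .$$

*Proof.* Let $D^*$ be the exact maximizer. It is positive on all cells, since some pair distribution is, and $-x\ln x$ has infinite slope at $0$. Let $D'$ be a pair distribution on $L'$. With sums over all pairs and cells, first-order optimality gives $\sum D'\ln(w/D^*)\le Z(L,w)$. Using $\ln x\le x-1$, we obtain
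$$\sum D'\ln\frac{w'}{D'}\le\sum D'\ln\frac w{D^*}+\sum D'\ln\frac{\rho D^*}{D'}\le Z(L,w)+\sum D^*(\rho-1).$$
Since $|\rho-1|\le1$, replacing $D^*$ by $D$ changes the last sum by at most $\zeta$. □

#### 2.2.2 Analysis of Central Chains

For a lattice $P$ with the functions $\beta_{ij}$ of (2), define the *slack*
$$d_{ij}(a,b)=\max\{0,\ b+1-\beta_{ij}(a)\}.$$
A point of the box lies in $P$ if and only if all its slacks are at least $1$. For a lattice $P'\subseteq P$ with slacks $d'_{ij}$, put $\rho_{ij}=d'_{ij}/d_{ij}\in[0,1]$ on $P_{ij}$.

Passing from $P$ to $P'$ may remove much of a sorted distribution but little of the pair distribution behind it. The next lemma shows that many slacks must then shrink.

**Lemma 10.** *If $D$ is a positive multiple of a pair distribution on $P$, with sorted measure $\nu$, then*
$$\nu(P\setminus P')\le25\lambda\sum_{i,j}\int(1-\rho_{ij})\,dD_{ij}.$$

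*Proof.* Every point of $P\setminus P'$ has a cell with $d'_{ij}=0$. Fix $(i,j)$ and drop the subscripts.

Group the cells $(a,b)\in P_{ij}$ with $d'(a,b)=0$ by the numbers $\delta\in\{2^{-1},2^0,\dots,2^{\lambda-2}\}$ and $s\in\mathbf Z$ for which
$$2\delta\le d(a,b)<4\delta,\qquad s\delta\le\beta(a)<(s+1)\delta .$$
In a nonempty group, let $(a_0,b_0)$ have the smallest first entry, and let $(a_1,b_1)$ have the largest second entry. The group lies in the quadrant $A=\{(a,b)\mid a\ge a_0,\ b\le b_1\}$. Every cell $(a,b)\in A\cap P_{ij}$ satisfies
$$s\delta\le\beta(a)<b+1\le b_1+1<(s+5)\delta .\tag{6}$$
Hence a cell lies in at most five of these quadrants for each $\delta$, and in at most $5\lambda$ altogether.

We claim that $1-\rho\ge1/5$ on $A\cap P_{ij}$. If $\beta(a)\ge(s+1)\delta$, then $a>a_1$. Thus $\beta'(a)\ge\beta'(a_1)>b_1\ge b$, and $\rho(a,b)=0$. Otherwise,
$$\beta'(a)\ge\beta'(a_0)\ge b_0+1\ge(s+2)\delta>\beta(a)+\delta .$$
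Since $d(a,b)<5\delta$ by (6), the claim follows.

By Lemma 8(i), the $\nu$-mass of a group is at most $D(A)\le5\int_A(1-\rho)\,dD$. Summing over groups and pairs proves the lemma. □

*Proof of Proposition 5.* Let $h$ be the number of classes of $P$. If $h=0$, put $\Phi(P)=0$ and $\hat T=P$. Assume $h\ge1$.

[Definition of $\Phi$] For a class $e$, consider the lattice
$$P^e=\{p\in P\mid p\cap e=\emptyset,\ p\cup e\in P\}.$$
On $P^e$, the map $p\mapsto p\cup e$ is a translation by a fixed vector. We denote this translation by a superscript $+$, also for cells and distributions. Give $P^e$ the weights $w_{ij}(c)=d_{ij}(c)\,d_{ij}(c^+)$, where $d$ is the slack of $P$, and put $Z_e=Z(P^e,w)$. Then
$$0\le Z_e\le B:=4n^2\ln(N+1).$$
Define
$$\Phi(P)=\sum_e\,(Z_e+B+2n^2)=O(n^2N\log N).$$

[Definition of $\hat T$] Let $D^e$ be balanced for $(P^e,w)$, with sorted distribution $\nu^e$. For numbers $\alpha_e\in[1/4,3/4]$, put
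$$D=\sum_e\bigl((1-\alpha_e)D^e+\alpha_e(D^e)^+\bigr),\qquad\pi=\sum_e\bigl((1-\alpha_e)\nu^e+\alpha_e(\nu^e)^+\bigr).$$
Then $D$ is $h$ times a pair distribution on $P$, and $\pi$ is a measure on $P$ with the same marginals.

Let $z(e)=\pi\{p\mid e\subseteq p\}$. This equals $\alpha_e$ plus a number independent of all the $\alpha$'s, and it lies in $[1/4,\ h-1/4]$. If $e\prec e'$, then the points of $(P^e)^+$ and of $P^{e'}$ contain $e$ but not $e'$. Hence
$$z(e)-z(e')\ge\alpha_e+1-\alpha_{e'}\ge1/2 .$$
Since the poset is a union of $n$ chains, a closed interval of length $1/2$ contains at most $2n$ of the numbers $z(e)$. It also contains at least $3n$ multiples of $1/(6n)$. We can therefore choose the $\alpha_e$ one by one so that the $z(e)$ are distinct multiples of $1/(6n)$.

Let $\hat T$ be the maximal chain that adds the classes in decreasing order of $z$. The sorted measure $\nu$ of $D$ is supported on $\hat T$. Its masses are the consecutive differences of the numbers $h$, $z(e)$ and $0$, so each point of $\hat T$ has mass at least $1/(6n)$.

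[Decrease of $\Phi$] Let $P'\subseteq P$ be a lattice. Let $I_e\le n^2$ be the contribution of the $e$-th summand of $D$ to $\sum_{i,j}\int(1-\rho_{ij})\,dD_{ij}$. There are three possibilities for a class $e$ of $P$.

- It remains a class of $P'$. Then $(P')^e\subseteq P^e$, and the weight of a cell $c$ is multiplied by $\rho(c)\rho(c^+)\le(1-\alpha_e)\rho(c)+\alpha_e\rho(c^+)\le1$. Thus $Z_e$ does not increase, and by Lemma 9 it decreases by at least $I_e-\zeta$.
- It lies in all points of $P'$ or in none. Its term then disappears, and this term is at least $n^2\ge I_e$.
- It is one of $k\ge2$ classes that merge into one. Their total contribution decreases by at least $(k-1)(B+2n^2)-B\ge kn^2$.

Hence $\Phi$ is monotone, and Lemma 10 gives
$$\Phi(P)-\Phi(P')\ge\sum_eI_e-N\zeta\ge\frac{|\hat T\setminus P'|}{150\,n\lambda}-N\zeta .$$
Since $N\zeta\le1/(300n\lambda)$, the claim follows when $\hat T\not\subseteq P'$. Otherwise it follows from monotonicity. □

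#### 2.2.3 Analysis of Cores

Let $L$, $C$, $m$, $\Delta$ and $\theta$ be as in Proposition 4. Any chain in $L$ has at most $m$ points outside $C$, so it can be evaluated at cost $m$.

We first bound the range of $g$. As in [11], large marginal values are turned into implications.

**Lemma 11.** *With $O(mn\log N)$ evaluations we can find a lattice $\tilde L\subseteq L$ that contains every $p\in L$ with $g(p)\le\min_Lg+\Delta$, and on which $g\le\min_Lg+4N^3\Delta$.*

*Proof.* Apply Proposition 2 to the given chain. The function $f=g-\ell$ is submodular, nonnegative, and zero on the chain. Hence $f(p\wedge c_t)\le f(p)$ for all $p$ and $t$. By (1), the points to be kept satisfy $f\le\Lambda:=(N+1)\Delta$.

We construct lattices $L=L^0\supseteq\dots\supseteq L^h=\tilde L$, each containing $\{p\in L\mid f(p)\le\Lambda\}$ and hence the chain. For $j\in V$ and $b\ge(c_0)_j$, let $M_t(j,b)$ be the largest $p\in L^t$ with $p\le c_t$ and $p_j\le b$.

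Given $L^{t-1}$, write $M=M_{t-1}(j,b)$ and put
$$\delta_j(b)=\begin{cases}f(M\cup e_t)-f(M)&(M\cup e_t\in L),\\+\infty&(\text{otherwise}).\end{cases}$$
By submodularity $\delta_j$ is nonincreasing, and it vanishes at $b=(c_{t-1})_j$. Find by binary search the least $b_j$ with $\delta_j(b_j)\le\Lambda$. Let $L^t$ consist of the points $p\in L^{t-1}$ for which $e_t\subseteq p$ implies $p_j\ge b_j$ for all $j$.

Suppose that $f(p)\le\Lambda$ and $e_t\subseteq p$. Since $p\wedge c_{t-1}\le M_{t-1}(j,p_j)$, we have
$$\delta_j(p_j)\le f(p\wedge c_t)-f(p\wedge c_{t-1})\le\Lambda .$$
Thus $p\in L^t$, as required.

Next, $M_t(j,b)\wedge c_{t-1}=M_{t-1}(j,b)$, because $L^t$ and $L^{t-1}$ agree below $c_{t-1}$. So $M_t(j,b)$ is either $M_{t-1}(j,b)$ or its union with $e_t$. In the latter case $b\ge b_j$, and $f$ increases by at most $\Lambda$. Hence $f(M_h(j,b))\le N\Lambda$.

Every $p\in\tilde L$ equals $\bigwedge_jM_h(j,p_j)$, so $f(p)\le nN\Lambda$. By (1), the values of $g$ on $\tilde L$ differ by at most $2N\Delta+nN\Lambda\le4N^3\Delta$.

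Finally, if $c_{t-1}\in C$, then $M\cup e_t\in L$ only for $M=c_{t-1}$, and no evaluation is needed. Each of the at most $m$ other indices $t$ costs $O(n\log N)$ evaluations. □

The next lemma uses multiplicative weights (see [2]) to treat all values of one coordinate at once.

**Lemma 12.** *Let $R>0$ and $\gamma=R/\kappa$. Let $A\subseteq L$ be a lattice on which $|g-\tau|\le3R$, and let $v\in V$. By evaluating $O(n^6\log N)$ chains, we can find a set $W\subseteq A$ with $g\le\tau+\gamma$ on $W$, such that every $p\in A$ with $g(p)\le\tau$ has $p_v=y_v$ for some $y\in W$.*

*Proof.* Put $\varepsilon=\gamma/(3R)=1/(24n^2)$ and $\eta=\varepsilon/2$. Start with $W=\emptyset$ and $w=1$. Repeat the following round $\lfloor16n^2\lambda/\varepsilon^2\rfloor+1$ times, or until $A$ is empty.

- **R1:** Compute a balanced $D$ for $(A,w)$. Evaluate $g$ on a maximal chain of $A$ that contains the support of the sorted distribution $\nu$.
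- **R2:** In the function $\ell$ of Proposition 2, round $g(c_0)-\tau$ and all increments down to multiples of $\gamma/(4(N+1))$. This gives a separable $\tilde\ell$ with $\ell-\gamma/4\le\tilde\ell\le\ell$. Put $u=1+(\tau-\tilde\ell)/(3R)$, and compute the $u_{ij}$ of Lemma 8(ii).
- **R3:** Multiply $w_{ij}$ by $\min\{2,\,1+\eta u_{ij}\}$. Add to $W$ all points $y$ of the chain with $g(y)\le\tau+\gamma$. Remove from $A$ all points whose $v$-th coordinate equals that of such a $y$.

In R2 we have $u\ge0$ on $A$, since $\tilde\ell\le g\le\tau+3R$. After R3, the set $A$ is a lattice or is empty. The rounding makes $u$ rational with coefficients of $O(\log N)$ bits, so all weights have polynomial size.

Let $x$ be the $\mu_v$-mass of the coordinate values removed in a round. Then $\mathbf E_\nu g\ge\tau+\gamma-4Rx$. Since $\ell=g$ on the chain,
$$\mathbf E_\nu u\le1-\tfrac34\varepsilon+\tfrac43x .$$
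Apply Lemma 9 with the multipliers of R3, replaced by $0$ on the removed cells of the pair $(v,v)$. If $A$ is still nonempty, $Z(A,w)$ increases by at most
$$\eta\,\mathbf E_\nu u-x+\zeta\le\eta-\tfrac34\eta\varepsilon+\zeta .$$

Suppose that a point $p$ with $g(p)\le\tau$ is never removed. In each round $u(p)\ge1$, so $\ln w(p)$ increases by at least $\ln(1+\eta)\ge\eta-\eta^2/2$. Therefore $Z(A,w)-\ln w(p)$ decreases by at least $\varepsilon^2/4-\zeta\ge\varepsilon^2/8$ per round. Initially it is at most $2n^2\ln(N+1)\le2n^2\lambda$. It thus becomes negative, contradicting (5). Hence $p$ is removed in some round, which proves the lemma. □

**Lemma 13.** *Let $A\subseteq L$ be a lattice on which $g\le\min_Ag+R$, where $R>0$ is given. With $O(m\,n^8\log^2N)$ evaluations we can find a lattice $A'\subseteq A$ that contains every $p\in A$ with $g(p)\le\min_Ag+R/\kappa$, and on which $g\le\min_Ag+R/2$.*

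*Proof.* Put $\gamma=R/\kappa$, and let $g_0$ be the value of any point of $A$. Lemma 12 applies for every $\tau\in[g_0-R-2\gamma,\ g_0+2\gamma]$. Its output is nonempty for $\tau=g_0$ and empty for $\tau=g_0-R-2\gamma$.

A binary search in steps of $\gamma$ finds $\tau_0$ such that the output is empty for $\tau_0$ and nonempty for $\tau_0+\gamma$. Then
$$\tau_0<\min\nolimits_Ag\le\tau_0+2\gamma .$$
Fix $\tau=\tau_0+3\gamma$, and call $p\in A$ *low* if $g(p)\le\tau$. All points to be kept are low. All points produced by Lemma 12 with this $\tau$ satisfy $g<\min_Ag+4\gamma$.

For each $(i,j)\in V^2$ we build a set $W_{ij}$ of such points, starting from the empty set. Put
$$\omega(a)=\min\{y_j\mid y\in W_{ij},\ y_i\ge a\},$$
with value $N+1$ if there is no such $y$. For $k=\lambda-1,\dots,0$, consider
$$\{p\in A\mid p_j\le\omega(p_i)-2^k\}.$$
If this set is nonempty, it is a lattice. We then apply Lemma 12 to it with $v=i$, add the output to $W_{ij}$, and update $\omega$.

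We claim that after step $k$ every low point satisfies $\omega(p_i)-p_j<2^k$. Before the step this difference is less than $2^{k+1}$. If it is at least $2^k$, then the output contains a point $y$ with $y_i=p_i$ and $y_j\le\omega(p_i)-2^k$. Thus $\omega(p_i)$ decreases by at least $2^k$, which proves the claim.

Let $A'$ consist of the points of $A$ that satisfy the final constraint $p_j\ge\omega(p_i)$ for every pair. It is a lattice containing all low points. By Proposition 3 applied to $g-\min_Ag$, each of its points has value at most $\min_Ag+4n^2\gamma=\min_Ag+R/2$. Lemma 12 was used $O(n^2\log N)$ times. □

*Proof of Proposition 4.* Apply Lemma 11 and put $R=4N^3\Delta$. While $R>\kappa\theta$, apply Lemma 13 and halve $R$. Every step keeps the points with $g\le\min_Lg+\theta$, so the result is a $\theta$-core. There are $O(\log(N\Delta/\theta))$ steps. □

### 2.3 A Lower Bound and Plane Minima

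A dimension argument of the kind used for set functions [10] shows that the factor $K$ cannot be avoided.

**Proposition 14.** *Every deterministic algorithm for minimizing submodular functions on $\{0,\dots,K\}^n$ makes at least $nK$ evaluations in the worst case.*

*Proof.* Run the algorithm on the zero function. The separable functions are submodular and form a space of dimension $nK+1$. If fewer than $nK$ points are evaluated, some nonzero separable $f$ vanishes at all of them and at the output. The algorithm behaves identically on $f$ and $-f$, and one of these takes a negative value. □

Submodular functions on a box are also known as multidimensional Monge arrays. Aggarwal–Park [1] compute their *plane minima*, i.e., a minimizer on each slice $\{p\mid p_1=a\}$. We finally remove the exponential dependence on $n$ from the number of entries that must be inspected.

**Corollary 15.** *All plane minima of a real-valued submodular function on $\{0,\dots,K\}^n$, with $nK\ge2$, can be found with $O(n^{12}K\log^8(nK))$ evaluations and $\mathrm{poly}(n,K)$ further operations.*

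*Proof.* Find a minimizer $y$ on the middle slice by Theorem 1. If $p_1<y_1$, then $p\vee y$ lies on the middle slice, and submodularity gives $g(p\wedge y)\le g(p)$. Hence each lower slice has a minimizer below $y$. Likewise, each upper slice has a minimizer above $y$.

Recurse on these two boxes. The recursion has depth $O(\log(K+1))$ and makes $K+1$ calls. At each depth the side lengths of the boxes add up to at most $nK$, so the bound follows from Theorem 1. □
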